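# Monotone gradient projection faster than O(1/k), and the limits of steplength selection

Claude

*Autonomous unpublished manuscript*

This work studies how much the gradient projection method can gain from the choice of its steplengths when every iteration must decrease the objective function. We consider a convex function with Lipschitz continuous gradient on $\mathbb R^n$ which attains its minimum over a closed convex set, and we prove two results. First, we devise an adaptive alternation of long and short steps in which every step satisfies the Armijo condition, with any parameter in $(0,1/2]$. Its error after $k$ iterations is $O(k^{-1.119})$. For strongly convex functions with condition number $\kappa$, the same rule needs $O(\kappa^{0.894}\log(1/\varepsilon))$ iterations. The rule requires only an initial trial steplength that is not too small. Second, we show that no choice of steplengths gives an unscaled monotone gradient method the rates of momentum methods. There are separable functions, in dimension growing with $k$ or $\kappa$, on which every such method has error $\Omega(k^{-4/3})$ or needs $\Omega(\kappa^{3/4})$ iterations, even when the steplengths are chosen with complete knowledge of the function.

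*Keywords:* gradient projection methods, steplength selection, Armijo condition, worst case complexity, nonnegative matrix factorization

## 1. Introduction

We consider the problem

$$\min_{x\in\Omega} f(x),\tag{1.1}$$

where $\Omega\subseteq\mathbb R^n$ is closed and convex, $f:\mathbb R^n\to\mathbb R$ is convex and $\nabla f$ is Lipschitz continuous with constant $L$. We assume that (1.1) has a solution $x^*$ and write $f^*=f(x^*)$. The gradient projection method is the iteration

$$x^{(k+1)}=x^{(k)}+\lambda_k\big(P_\Omega(x^{(k)}-\alpha_k\nabla f(x^{(k)}))-x^{(k)}\big),\tag{1.2}$$

where $P_\Omega$ is the euclidean projection, $\alpha_k>0$ is the steplength and $\lambda_k\in(0,1]$ is given by an Armijo line–search.

Bonettini [6] uses (1.2) as the inner solver of an inexact block coordinate descent method. She attributes its good performance on the nonnegative matrix factorization (NMF) to the steplength selection, an adaptive alternation of the two Barzilai–Borwein rules [3, 8, 10]. The worst case theory does not distinguish such strategies from a constant steplength. The general estimate for (1.2) is $O(1/k)$ [7]. For strongly convex functions with condition number $\kappa$, even the exact line–search needs of the order of $\kappa\log(1/\varepsilon)$ iterations [9]. The worst case rate of the Barzilai–Borwein method itself is studied in [15].

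Better bounds are known when the objective function is allowed to increase. For unconstrained quadratics they go back to Young [16]. For general convex functions, Grimmer [11] showed that long steps help, and Altschuler and Parrilo [1, 2] obtained the bounds $O(k^{-1.271})$ and $O(\kappa^{0.787}\log(1/\varepsilon))$ at selected iterations. Bok and Altschuler [5] extended these bounds to projected and proximal steps. In the unconstrained case, Zhang, Lee, Du and Chen [18] found a schedule with error $O(k^{-1.119})$ at every iteration. Unknown smoothness constants are considered in [19].

The prescribed schedules just mentioned cannot be monotone. Indeed, a prescribed schedule that decreases every function of the class must satisfy $\alpha_k\le 2/L$, and this rules out any improvement in the order $1/k$ (see Remark 2). It is therefore natural to ask whether a descent method of the kind used in [6] can be accelerated by its steplengths at all, and whether it can reach the bounds $O(1/k^2)$ and $O(\sqrt\kappa\log(1/\varepsilon))$ of momentum methods [14].

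We show that the first answer is yes and the second is no. Throughout the paper we set

$$\rho=1+\sqrt2,\qquad \theta=\log_\rho2=0.7864\ldots,\qquad q=\frac{1+\theta}2=0.8932\ldots,\qquad p=1-q.$$

We construct a rule for $\alpha_k$ such that the Armijo condition, with parameter at most $1/2$, always holds with $\lambda_k=1$. If the initial trial steplength is at least $1/L$, then

$$f(x^{(k)})-f^*\le C\,\frac{L\|x^{(0)}-x^*\|^2}{k^{1/q}}\quad\text{for all }k\ge1,\qquad \frac1q=1.1195\ldots$$

Under strong convexity the same rule needs $O(\kappa^q\log(1/\varepsilon))$ iterations, without knowing $\kappa$. To our knowledge, these are the first dimension independent bounds of better order than $1/k$ and $\kappa$ for a monotone gradient method on this class, even when $\Omega=\mathbb R^n$. The exponent is the one reached in [18] without monotonicity and without constraints.

We then prove the lower bounds $\Omega(k^{-4/3})$ and $\Omega(\kappa^{3/4})$, in sufficiently high dimension. The function is fixed before the steplengths are chosen. Hence the bounds apply to every monotone instance of (1.2), whether its steplengths are adaptive, random or optimized offline.

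The recursive placement of the long steps and the ratio $\rho$ come from [1, 2]. The inequality that we propagate is a variant of those used to compose schedules in [12, 17]. The new ingredient is the treatment of a long step that fails the Armijo test. We replace it by a recursively generated sequence of shorter steps with the same total length. We prove that this sequence must reduce an optimality measure by a definite factor, and we deduce that failures are too rare to destroy the acceleration.

Section 2 collects the basic inequalities. The steplength rule and its convergence rates are the subject of Section 3, and the lower bound is proved in Section 4. Section 5 specializes the results to the NMF subproblems, and Section 6 lists what remains open.

## 2. Definitions and preliminary results

Let $D(y,x)=f(y)-f(x)-\nabla f(x)^T(y-x)$. By [14, Theorem 2.1.5],

$$\frac1{2L}\|\nabla f(y)-\nabla f(x)\|^2\le D(y,x)\le\frac L2\|y-x\|^2.\tag{2.1}$$

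We measure the optimality of $x\in\Omega$ by

$$G(x)=\min\{\|\nabla f(x)+v\|:\ v\in N_\Omega(x)\},$$

where $N_\Omega(x)$ is the normal cone. For all $u\in\Omega$,

$$f(u)-f(x)\ge\nabla f(x)^T(u-x)\ge-G(x)\|u-x\|.\tag{2.2}$$

For $x\in\Omega$ and $\alpha>0$, the point $x(\alpha)=P_\Omega(x-\alpha\nabla f(x))$ minimizes over $\Omega$ the function

$$m_{x,\alpha}(u)=\|u-x\|^2+2\alpha\nabla f(x)^T(u-x).$$

Strong convexity of $m_{x,\alpha}$ and (2.2) give, for all $u\in\Omega$,

$$m_{x,\alpha}(u)\ge m_{x,\alpha}(x(\alpha))+\|u-x(\alpha)\|^2,\qquad m_{x,\alpha}(x(\alpha))\ge-\alpha^2G(x)^2.\tag{2.3}$$

By the convexity of $f$, the first inequality yields

$$\|x(\alpha)-u\|^2+2\alpha(f(x)-f(u))+m_{x,\alpha}(x(\alpha))\le\|x-u\|^2.\tag{2.4}$$

Fix $\beta\in(0,1/2]$. We use two tests on a steplength $\alpha$. The first is the Armijo condition [4]

$$f(x(\alpha))\le f(x)+\beta\nabla f(x)^T(x(\alpha)-x).\tag{2.5}$$

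It implies $f(x(\alpha))\le f(x)$, because $\nabla f(x)^T(x(\alpha)-x)\le-\|x(\alpha)-x\|^2/\alpha$. The second is the curvature condition

$$D(x,x(\alpha))\ge\frac\alpha2\|\nabla f(x(\alpha))-\nabla f(x)\|^2.\tag{2.6}$$

By (2.1), both tests are passed whenever $\alpha\le1/L$.

The next definition describes the progress made by a group of steps with total length $T$.

**DEFINITION 2.1** Let $x,z\in\Omega$ and $T>0$. The pair $(x,z)$ is a *$(T,\Gamma)$–transition* if $\Gamma\ge G(z)^2$ and

$$\|z-u\|^2+2T(f(z)-f(u))+T^2\Gamma\le\|x-u\|^2\qquad\text{for all }u\in\Omega.\tag{2.7}$$

**PROPOSITION 2.1**

(i) If $(x,z)$ is a $(T,\Gamma)$–transition, then $f(x)-f(z)\ge T\Gamma$ and $\Gamma\le G(x)^2$.

(ii) If $(x,y)$ is an $(a,\Gamma_1)$–transition and $(y,z)$ is a $(b,\Gamma_2)$–transition, then $(x,z)$ is an $(a+b,\ w\Gamma_1+(1-w)\Gamma_2)$–transition, where $w=a^2/(a+b)^2$.

*Proof.* (i) Taking $u=z$ and $u=x$ in (2.7), we find

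$$T^2\Gamma\le\|x-z\|^2,\qquad \|x-z\|^2+T^2\Gamma\le2T(f(x)-f(z)).$$

These imply the first claim. By (2.2), the last right hand side is at most $2TG(x)\|x-z\|\le T^2G(x)^2+\|x-z\|^2$, which gives the second.

(ii) Adding the two instances of (2.7), we obtain

$$\|z-u\|^2+2(a+b)(f(z)-f(u))+2a(f(y)-f(z))+a^2\Gamma_1+b^2\Gamma_2\le\|x-u\|^2.$$

By part (i), $f(y)-f(z)\ge b\Gamma_2$ and $\Gamma_1\ge G(y)^2\ge\Gamma_2\ge G(z)^2$. The claim follows. □

**PROPOSITION 2.2** If (2.6) holds and $z=x(\alpha)$, then $(x,z)$ is an $(\alpha,G(z)^2)$–transition.

*Proof.* Set $d=z-x$ and $\delta=\nabla f(z)-\nabla f(x)$. Since $-d/\alpha-\nabla f(x)\in N_\Omega(z)$, we have $\alpha G(z)\le\|\alpha\delta-d\|$. Using $\delta^Td=D(x,z)+D(z,x)$ and (2.6), we get

$$\alpha^2G(z)^2\le\|d\|^2-2\alpha D(z,x)=m_{x,\alpha}(z)+2\alpha(f(x)-f(z)).$$

Substitution in (2.4) gives (2.7). □

## 3. A recursive steplength selection scheme

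Procedure RS($T$) below advances the current iterate $x$ by steps whose lengths add up to $T$. It is based on the identity $T=T/\rho+T/\rho^2+T/\rho$. To *accept* $\alpha$ means to perform one iteration, replacing $x$ by $x(\alpha)$. An accepted step is never undone.

---

**Procedure RS($T$)** Recursive Steplength Selection

1. IF $T\le\bar\alpha$ and (2.5), (2.6) hold with $\alpha=T$, THEN accept $T$ and RETURN.
2. Call RS($T/\rho$).
3. IF (2.5) holds at the current iterate with $\alpha=T/\rho^2$, THEN accept $T/\rho^2$; ELSE call RS($T/\rho^2$).
4. Call RS($T/\rho$).

---

**Algorithm RGP** Recursive Gradient Projection Algorithm

Choose $x^{(0)}\in\Omega$, $\beta\in(0,1/2]$ and $\bar\alpha>0$. Call RS($\bar\alpha$).

FOR $j=1,2,\ldots$ execute steps 3 and 4 of RS($\rho^j\bar\alpha$).

---

After the $j$–th cycle, the algorithm has performed exactly the call RS($\rho^j\bar\alpha$) from $x^{(0)}$. We count these among its calls. Every iteration has the form (1.2) with $\lambda_k=1$ and satisfies the Armijo condition.

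The algorithm does not use $L$. In this section we assume $L\ge1/\bar\alpha$; for a smaller $\bar\alpha$, all statements hold with $L$ replaced by $1/\bar\alpha$.

We say that a call is *simple* if it returns at step 1. Otherwise it is *accepting* or *rejecting*, according to the outcome of its own test at step 3. Every call with $T\le1/L$ is simple, so the recursion is finite.

**Remark 1** The first $k$ iterations examine at most $4k+1+\log_\rho(L\bar\alpha)$ trial points. Indeed, each simple call performs an iteration and every other call has at least two subcalls, so at most $2k$ calls have been completed. Each test at step 3 follows the completion of a different call. Each test at step 1 belongs either to a completed call or to one of the nested unfinished calls with length in $(1/L,\bar\alpha]$. Thus, up to a constant factor and this logarithmic term, the iteration bounds below also bound the numbers of projections, function values and gradients.

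### 3.1 *Accepted and rejected steps*

The first proposition is a constrained form of the gluing step in [2, 12, 17]. We keep track of the quantity $\Gamma$, since it will be used to count the rejections.

**PROPOSITION 3.1** Let $a=T/\rho$ and $h=T/\rho^2$. Suppose that $(x,y)$ is an $(a,\Gamma_1)$–transition and that $(y(h),z)$ is an $(a,\Gamma_3)$–transition. Then $\Gamma_3\le G(y)^2$, and $(x,z)$ is a $(T,\Gamma)$–transition with

$$\Gamma=\Gamma_3+\rho^{-2}\big(\Gamma_1-G(y)^2\big).\tag{3.1}$$

*Proof.* Set $g=G(y)$, $\Delta=f(y)-f(z)$, $\ell=\|y-z\|$ and $X=a^2\Gamma_3-h^2g^2$. From (2.3), (2.4) and the second transition we have, for all $u\in\Omega$,

$$\|z-u\|^2+2a(f(z)-f(u))+2h(f(y)-f(u))+X\le\|y-u\|^2.\tag{3.2}$$

The choices $u=z$ and $u=y$ give

$$X\le\ell^2-2h\Delta,\qquad X\le2a\Delta-\ell^2.\tag{3.3}$$

We first show that $X\le(a^2-h^2)g^2$, which is the inequality $\Gamma_3\le g^2$. Eliminating $\Delta$ from (3.3) gives $(a+h)X\le(a-h)\ell^2$. This settles the case $\ell\le(a+h)g$. If $\ell>(a+h)g$, we use $\Delta\le g\ell$ in the second inequality of (3.3) and find

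$$X\le a^2g^2-(\ell-ag)^2\le(a^2-h^2)g^2.$$

Next, the sum of the inequalities (3.3) gives $X\le(a-h)\Delta$. Since $a+h=\rho(a-h)$, we have $(a+h)\Delta\ge\rho X$. Adding the first transition to (3.2), we obtain

$$\|z-u\|^2+2T(f(z)-f(u))+a^2\Gamma_1+2(a+h)\Delta+X\le\|x-u\|^2.$$

Since $1+2\rho=\rho^2$, the last three terms on the left add up to at least $a^2\Gamma_1+\rho^2X=T^2\Gamma$. Finally, $\Gamma\ge\Gamma_3\ge G(z)^2$. □

The second proposition shows that a failure of the Armijo test forces a decrease of $G$.

**PROPOSITION 3.2** Suppose that (2.5) fails at $y\in\Omega$ for $\alpha=h$, and let $(y,z)$ be an $(h,\Gamma)$–transition. Then $Lh>1$ and

$$G(z)^2\le\Big(1-\frac1{5Lh}\Big)G(y)^2.$$

*Proof.* We have $Lh>1$ because (2.5) holds for all $\alpha\le1/L$. Write $y'=y(h)$ and $m=m_{y,h}$. Inequality (2.7) with $u=y$ implies $m(z)+2hD(z,y)\le-h^2G(z)^2$. By (2.3),

$$m(y')+\|z-y'\|^2+2hD(z,y)\le-h^2G(z)^2.$$

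We bound $m(y')$ from below first by $-h^2G(y)^2$ and then by $2h\nabla f(y)^T(y'-y)$. This gives

$$\|z-y'\|^2+2hD(z,y)\le h^2\big(G(y)^2-G(z)^2\big),\qquad-\nabla f(y)^T(y'-y)\ge\frac h2G(z)^2.\tag{3.4}$$

Using (2.1), Young's inequality, $Lh>1$ and (3.4), we get

$$\begin{aligned}D(y',y)&=D(z,y)+(\nabla f(z)-\nabla f(y))^T(y'-z)+D(y',z)\\&\le2D(z,y)+L\|y'-z\|^2\\&\le Lh^2\big(G(y)^2-G(z)^2\big).\end{aligned}$$

On the other hand, the failure of (2.5) and the second inequality in (3.4) give

$$D(y',y)>-(1-\beta)\nabla f(y)^T(y'-y)\ge\frac h4G(z)^2.$$

Hence $G(z)^2\le\big(1-\frac1{4Lh+1}\big)G(y)^2$, and $4Lh+1\le5Lh$. □

From now on, the subscripts 1, 2 and 3 refer to the subcalls made at steps 2, 3 and 4, respectively. An accepting call has only subcalls 1 and 3.

We assign a number $\Gamma$ to each call recursively. For a simple call ending at $z$, we set $\Gamma=G(z)^2$. For an accepting call we use (3.1), where $y$ is the final point of subcall 1. For a rejecting call we set

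$$\Gamma=\rho^{-2}\Gamma_1+\rho^{-2}\Gamma_2+(1-2\rho^{-2})\Gamma_3.\tag{3.5}$$

**PROPOSITION 3.3** If a call RS($T$) starts at $x$ and ends at $z$, then $(x,z)$ is a $(T,\Gamma)$–transition. All iterates of the call lie within distance $\|x-x^*\|$ of $x^*$.

*Proof.* We argue by induction on the depth of the recursion. The first claim follows from Proposition 2.2 for simple calls and from Proposition 3.1 for accepting calls. For rejecting calls, apply Proposition 2.1(ii) twice and note that $(\rho^{-1}+\rho^{-2})^2=2\rho^{-2}$.

For a simple call, the second claim follows from (2.7) with $u=x^*$. In the inductive step, only a point $y(h)$ accepted at step 3 needs attention. With $a=T/\rho$ and $h=T/\rho^2$, inequalities (2.3), (2.4) and (2.7) give

$$\|y(h)-x^*\|^2\le\|y-x^*\|^2+h^2G(y)^2\le\|y-x^*\|^2+a^2\Gamma_1\le\|x-x^*\|^2.\qquad□$$

### 3.2 *Counting the rejections*

A call of length $T>1/L$ needs $O((LT)^\theta)$ iterations if no step is rejected, but it can need of the order of $LT$ iterations if all long steps are rejected. Proposition 3.2 alone does not control the rejections, because an accepted long step can increase $G$. We therefore follow two quantities at once.

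Fix $\eta>0$, and let $k_\eta$ be the first index such that $G(x^{(k)})\le\eta$. We say that a rejection at step 3 is *counted* if it occurs at an iterate $x^{(k)}$ with $k<k_\eta$. For a call that starts at $x$ and ends at $z$, define

$$\mu=\log\frac{G(x)^2+\eta^2}{G(z)^2+\eta^2},\qquad\nu=\log\frac{\Gamma+\eta^2}{G(z)^2+\eta^2}.$$

By Propositions 2.1 and 3.3, we have $0\le\nu\le\mu$.

**PROPOSITION 3.4** For an accepting call,

$$\mu\ge\mu_1+\nu_3,\qquad\nu\ge\rho^{-2}\nu_1+\nu_3.\tag{3.6}$$

For a rejecting call,

$$\mu=\mu_1+\mu_2+\mu_3,\qquad\nu\ge\rho^{-2}(\nu_1+\mu_2+2\mu_3).\tag{3.7}$$

If a rejecting call has length $T$ and its rejection is counted, then $\nu\ge1/(10LT)$.

*Proof.* Let $y$ be the final point of subcall 1. In the accepting case, $\Gamma_3\le G(y)^2$ gives the first inequality in (3.6). Together with (3.1), it also gives

$$\frac{\Gamma+\eta^2}{\Gamma_3+\eta^2}\ge1+\rho^{-2}(e^{\nu_1}-1)\ge e^{\nu_1/\rho^2},$$

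where the last step uses the convexity of the exponential. This is the second inequality.

In the rejecting case the three subcalls are consecutive, so $\mu$ is additive. By (3.5) and the concavity of the logarithm,

$$\nu\ge\rho^{-2}(\nu_1+\mu_2+\mu_3)+\rho^{-2}(\nu_2+\mu_3)+(1-2\rho^{-2})\nu_3,$$

which implies (3.7).

If the rejection is counted, then $G(y)>\eta$. Proposition 3.2, with $h=T/\rho^2$, gives $e^{-\mu_2}\le1-1/(10Lh)$. Therefore $\nu\ge\rho^{-2}\mu_2\ge1/(10LT)$. □

**PROPOSITION 3.5** There is an absolute constant $C_0$ such that every call RS($T$) which is not simple performs at most $C_0(LT)^q(1+\nu)$ iterations $x^{(k)}\to x^{(k+1)}$ with $k<k_\eta$.

*Proof.* By rescaling $f$, $\eta$ and the steplengths, we may assume $L=1$. For any call, let $S$ be the sum of $h^\theta$ over the lengths $h$ of all counted rejections in the call and in its descendants.

*Reduction to a bound on $S$.* Cut the recursion tree at every edge leading to a subcall 2. This splits it into binary trees. Since $\rho^\theta=2$, such a tree has at most $4t^\theta$ vertices if its root has length $t>1$.

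Each call performs at most one iteration outside its subcalls. An iteration with $k<k_\eta$ belongs to a tree rooted either at the original call or at the replacement of a counted rejection. All these roots have length greater than 1. The number of iterations in question is therefore at most

$$4(T^\theta+S).\tag{3.8}$$

*Constants.* Since $p/q<0.12$, we have

$$r:=(\rho^2)^{p/q}<1.236,\qquad r':=(\rho^2/2)^{p/q}<1.137.$$

Set $K=1.41$. Each of the numbers

$$c_0=\frac{1+K}\rho,\qquad c_1=1-\frac{1-c_0}{\rho^2},\qquad c_2=\frac{(K+\rho^{-1})r+r'}{K\rho}<\frac{3.392}{3.404}$$

is smaller than 1. Choose $A$ so that

$$10^{-p}A(1-c_i^q)\ge5/4,\qquad i=1,2.\tag{3.9}$$

We use Hölder's inequality in the form

$$\sum_it_i^qs_i^p\le\Big(\sum_it_iw_i^{-p/q}\Big)^q\Big(\sum_iw_is_i\Big)^p,\qquad t_i,s_i\ge0,\quad w_i>0.\tag{3.10}$$

*The inductive claim.* We say that a call is *marked* if it is rejecting and its own rejection is counted. We claim that every call satisfies

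$$S\le A(KT)^q\nu^p\tag{3.11}$$

and

$$S\le\begin{cases}A(c_0T)^q\mu^p&\text{if the call is not marked},\\AT^q\mu^p-T^\theta&\text{if the call is marked}.\end{cases}\tag{3.12}$$

Both cases of (3.12) imply $S\le AT^q\mu^p$. For simple calls $S=0$ and the claim holds. Consider any other call, assume the claim for its subcalls, and write $a=T/\rho$, $h=T/\rho^2$.

*Accepting calls.* Here $S=S_1+S_3$. By (3.6) and (3.10),

$$S\le A(Ka)^q(\nu_1^p+\nu_3^p)\le A\big(Ka(r+1)\big)^q\nu^p.$$

This implies (3.11), because $r+1<\rho$. Similarly,

$$S\le A\big(a^q\mu_1^p+(Ka)^q\nu_3^p\big)\le A\big((1+K)a\big)^q\mu^p=A(c_0T)^q\mu^p.$$

*Rejecting calls that are not marked.* No later rejection is counted, so $S=S_1$. By (3.7), we have $S\le A(Kra)^q\nu^p$ and $S\le Aa^q\mu^p$. These imply (3.11) and (3.12).

*Marked calls.* Here $S=S_1+S_2+S_3+T^\theta/4$. Since $q-p=\theta$, the last part of Proposition 3.4 gives

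$$T^q\mu^p\ge T^q\nu^p\ge10^{-p}T^\theta.\tag{3.13}$$

By (3.7) and (3.10),

$$S_1+S_2+S_3\le A\big((Ka)^q\nu_1^p+h^q\mu_2^p+a^q\mu_3^p\big)\le A(c_2KT)^q\nu^p.$$

By (3.9) and (3.13), the gap between this bound and $A(KT)^q\nu^p$ is at least $T^\theta/4$. This proves (3.11).

To prove (3.12), suppose first that all three subcalls are marked. Then (3.10) with unit weights gives

$$S\le AT^q\mu^p-(2a^\theta+h^\theta)+h^\theta=AT^q\mu^p-T^\theta.$$

Otherwise, at least one of the lengths $a,h,a$ is multiplied by $c_0$ in the inductive bound. The resulting lengths add up to at most $T-(1-c_0)h=c_1T$. By (3.10), (3.9) and (3.13),

$$S\le A(c_1T)^q\mu^p+T^\theta/4\le AT^q\mu^p-T^\theta.$$

This completes the induction. The proposition follows from (3.8) and (3.11), since $T>1$ and $\nu^p\le1+\nu$. □

### 3.3 *Global convergence rates*

We can now state the main result. Below, $C$ denotes an absolute constant.

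**THEOREM 3.1** Let $f$ be convex with $L$–Lipschitz gradient on $\mathbb R^n$, and let $x^*$ solve (1.1). Let $\{x^{(k)}\}$ be generated by Algorithm RGP with $\beta\in(0,1/2]$ and $\bar\alpha\ge1/L$, and set $R=\|x^{(0)}-x^*\|$. Then every iteration satisfies the Armijo condition (2.5) and, for all $k\ge1$,

$$f(x^{(k)})-f^*\le\frac{CLR^2}{k^{1/q}},\qquad\min_{0\le i\le k}G(x^{(i)})\le\frac{CLR}{k^{1/q}}.$$

*Proof.* Assume $R>0$ and fix $\eta>0$. The calls containing the first iteration form a nested chain. Consecutive lengths in the chain differ by the factor $\rho$, and its shortest call is simple.

Take the shortest call in the chain with $T\ge R/\eta$. Inequality (2.7) with $u=x^*$ gives $\Gamma\le\eta^2$. Hence the index $k_\eta$ is reached by the end of this call, and $\nu\le\log2$. If the call is not simple, then $T<\rho R/\eta$. By Proposition 3.5,

$$k_\eta\le\max\big\{1,\ 2C_0(\rho LR/\eta)^q\big\}.\tag{3.14}$$

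Given $k\ge1$, choose $\eta=\rho LR(2C_0/k)^{1/q}$. Then $k_\eta\le k$, which proves the second estimate. By monotonicity, (2.2) and Proposition 3.3,

$$f(x^{(k)})-f^*\le f(x^{(k_\eta)})-f^*\le\eta\|x^{(k_\eta)}-x^*\|\le\eta R.\qquad□$$

The same algorithm adapts to strong convexity, without restarts.

**THEOREM 3.2** Under the hypotheses of Theorem 3.1, suppose that for some $\sigma\in(0,L]$

$$G(x)^2\ge2\sigma(f(x)-f^*)\qquad\text{for all }x\in\Omega\text{ with }f(x)\le f(x^{(0)}).\tag{3.15}$$

This holds in particular if $f$ is strongly convex with modulus $\sigma$. Let $\kappa=L/\sigma$ and $\varepsilon\in(0,1/2]$. Then

$$f(x^{(k)})-f^*\le\varepsilon\,(f(x^{(0)})-f^*)\qquad\text{for all }k\ge C\kappa^q\log(1/\varepsilon).$$

*Proof.* Write $E(x)=f(x)-f^*$ and assume $E(x^{(0)})>0$. Set $\delta=\varepsilon E(x^{(0)})$ and $\eta^2=2\sigma\delta$. By (3.15), $E(x^{(k_\eta)})\le\delta$.

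We say that a call is *basic* if $T\ge1/\sigma$ and either the call is simple or $T<\rho^2/\sigma$. By induction, every call with $T\ge1/\sigma$ splits into consecutive basic calls, with at most one additional iteration between two of them. Let $J=\lceil\log_3(1/\varepsilon)\rceil$. Apply this splitting to RS($\rho^j\bar\alpha$), with $j$ so large that there are at least $J$ basic calls.

For a basic call from $x$ to $z$, Proposition 2.1 and (3.15) give

$$2\sigma E(z)\le G(z)^2\le\Gamma\le\sigma(E(x)-E(z)).$$

It follows that

$$E(z)\le\frac{E(x)}3,\qquad\nu\le\log\frac{E(x)+\delta}{E(z)+\delta}.$$

The function $E$ does not increase between basic calls. Thus $E\le\delta$ at the end of the $J$–th one, and the sum of their values $\nu$ is at most $\log(1+1/\varepsilon)$.

By Proposition 3.5, the number of iterations performed until either $k_\eta$ or the end of the $J$–th basic call is reached is at most

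$$2J+C_0(\rho^2\kappa)^q\big(J+\log(1+1/\varepsilon)\big).$$

In both cases $E\le\delta$ at that point, and the result follows by monotonicity. □

The constants produced by Proposition 3.5 are large, and we make no claim about practical performance. The content of the two theorems is the order of the bounds.

## 4. A lower bound for all monotone gradient methods

Let $\Omega=\mathbb R^n$. After absorbing $\lambda_k$ into $\alpha_k$, every monotone instance of (1.2) satisfies

$$x^{(k+1)}=x^{(k)}-\alpha_k\nabla f(x^{(k)}),\qquad\alpha_k\ge0,\qquad f(x^{(k+1)})\le f(x^{(k)}).\tag{4.1}$$

We assume nothing else about the steplengths.

Our example has two groups of variables. In the first group, many coordinates move along gentle slopes and reach a steep region at staggered times. A very long step makes enough of them overshoot to increase $f$. The overshoot of a single one–dimensional function was used against prescribed schedules in [13]. The second group is quadratic, and it limits the average length of the steps that remain possible.

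**THEOREM 4.1** There are absolute constants $c,\kappa_0>0$ with the following property. For every $\kappa\ge\kappa_0$ there exist a dimension $n\le\kappa$, a separable function $f:\mathbb R^n\to\mathbb R$ and a point $x^{(0)}\ne x^*$ such that:

(i) $f$ is strongly convex with modulus $1/\kappa$ and has 1–Lipschitz gradient;

(ii) every sequence (4.1) starting at $x^{(0)}$ satisfies

$$f(x^{(k)})-f^*\ge\frac1{32}\big(f(x^{(0)})-f^*\big)\qquad\text{for all }k\le c\kappa^{3/4}.$$

*Proof.* Let $s=\lfloor\sqrt{\kappa/8192}\rfloor$, which we may assume large, and set

$$\Lambda=64s,\qquad M=\frac{\Lambda^2}{128}=32s^2,\qquad N=\Big\lfloor\frac{s^{3/2}}{16}\Big\rfloor,\qquad\sigma=\frac1{2\Lambda^2}\ge\frac1\kappa.$$

Define $\psi:\mathbb R\to\mathbb R$ by $\psi(0)=0$ and

$$\psi'(u)=\begin{cases}u,&u\ge-1,\\-1+\sigma(u+1),&u\le-1.\end{cases}$$

We have $\psi(u)\ge|u|-1/2$ for all $u$, and $|\psi'|\le2$ on $[-2\Lambda^2,0]$.

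Let $\omega_0,\ldots,\omega_N$ be the images of the points $\cos(j\pi/N)$ under the increasing affine map from $[-1,1]$ onto $[2/\Lambda,1]$. For $x=(u,v)\in\mathbb R^M\times\mathbb R^{N+1}$, put

$$f(x)=\sum_{i=1}^M\psi(u_i)+\frac12\sum_{j=0}^N\omega_jv_j^2,\qquad u_i^{(0)}=-1-i,\qquad v_j^{(0)}=\omega_j^{-1/2}.$$

Then (i) holds, $x^*=0$, $f^*=0$, and

$$f(x^{(0)})\le M^2+3M+(N+1)/2\le2M^2.\tag{4.2}$$

Consider any sequence (4.1) and let $\tau_k=\sum_{t<k}\alpha_t$.

*Step 1: the position of the coordinates $u_i$.* Suppose that $\alpha_t\le\Lambda$ for all $t<k$.

A step of length at most $\Lambda$ maps $[-2\Lambda^2,2\Lambda]$ into itself. Indeed, a nonpositive coordinate moves to the right by at most $2\Lambda$, and a positive one is multiplied by $1-\alpha_t$. Thus all $u_i^{(k)}$ lie in this interval.

If the branch of $\psi'$ for $u\le-1$ were used at every step, the $i$–th coordinate would be

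$$w_i^{(k)}=-1+\sigma^{-1}-(\sigma^{-1}+i)\prod_{t<k}(1-\sigma\alpha_t).$$

The increment of $w_i$ at step $t$ lies in $[0,2\alpha_t]$. Consequently, $u_i^{(k)}=w_i^{(k)}$ whenever $w_i^{(k)}\le-1$. Moreover,

$$w_1^{(k)}\ge-2,\qquad0<w_i^{(k)}-w_{i+1}^{(k)}\le1,\qquad w_i^{(k)}\le-1-i+2\tau_k.\tag{4.3}$$

If $\tau_k\le M/4$, then $w_M^{(k)}\le-1-M/2\le-1-\Lambda/4$. In this case (4.3) shows that at least $\Lambda/4$ coordinates $u_i^{(k)}$ lie in $[-1-\Lambda/4,-1]$.

*Step 2: $\alpha_k\le\Lambda$ as long as $\tau_k\le M/4$.* Suppose otherwise, and let $k$ be the first index with $\alpha:=\alpha_k>\Lambda$. Then Step 1 applies to $x^{(k)}$.

Since $\alpha\omega_j>2$, the quadratic part of $f$ does not decrease in this step.

No term $\psi(u_i)$ decreases by more than $4\alpha$. For $u_i\le0$, this follows from convexity and $|\psi'(u_i)|\le2$. For $0<u_i\le2\Lambda$, the old value is at most $\alpha u_i$ and the new one is at least $(\alpha-1)u_i-1/2$. The decrease is then at most $2\Lambda+1/2$.

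A coordinate in $[-1-\Lambda/4,-1]$ moves to the right by at least $\alpha$, and so it reaches at least $\alpha/2$. Its term was at most $2+\Lambda/2\le4\alpha$ and becomes at least $\alpha^2/8$. Summing over all coordinates,

$$f(x^{(k+1)})-f(x^{(k)})\ge\frac\Lambda4\cdot\frac{\alpha^2}8-4\alpha M=\frac{\alpha\Lambda}{32}(\alpha-\Lambda)>0.$$

This contradicts (4.1).

*Step 3: $\tau_k\le M/4$ for all $k\le N$.* Suppose otherwise, and let $k\le N$ be the first index with $\tau_k>M/4$. By Step 2, $\alpha_t\le\Lambda$ for all $t<k$. Let $Q(\omega)=\prod_{t<k}(1-\alpha_t\omega)$. Since $1+\xi\ge2^\xi$ on $[0,1]$,

$$Q(-1/\Lambda)\ge2^{\tau_k/\Lambda}\ge2^{s/8}.\tag{4.4}$$

Let $\mathcal T_N$ be the Chebyshev polynomial of degree $N$. For every polynomial $P$ of degree at most $N$ and every real $\xi$ with $|\xi|>1$,

$$|P(\xi)|\le|\mathcal T_N(\xi)|\max_{0\le j\le N}|P(\cos(j\pi/N))|.$$

This classical inequality follows from Lagrange interpolation: the values of the Lagrange polynomials at $\xi$ alternate in sign, as do the values $\pm1$ of $\mathcal T_N$ at the nodes.

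Under our affine map, $-1/\Lambda$ corresponds to a point $\xi$ with

$$|\xi|=\frac{\Lambda+4}{\Lambda-2}\le1+\frac8\Lambda\le\cosh\frac4{\sqrt\Lambda}.$$

Therefore $|\mathcal T_N(\xi)|\le e^{4N/\sqrt\Lambda}\le e^{s/32}$. By (4.4),

$$\max_j|Q(\omega_j)|\ge2^{s/8}e^{-s/32}\ge e^{s/20}.$$

Since $v_j^{(k)}=Q(\omega_j)\omega_j^{-1/2}$, we obtain $f(x^{(k)})\ge e^{s/10}/2$. For large $s$, this contradicts (4.2) and monotonicity.

*Conclusion.* Let $k\le N$. By (4.3) and Step 3, every coordinate with $i>3M/4$ satisfies $u_i^{(k)}\le-1-M/4$. Hence

$$f(x^{(k)})\ge M^2/16\ge f(x^{(0)})/32.$$

Since $N\ge c\kappa^{3/4}$ for an absolute constant $c>0$, the proof is complete. □

**COROLLARY 4.1** There is an absolute constant $c'>0$ with the following property. For every $k\ge1$ there exist a convex function with 1–Lipschitz gradient, in dimension $O(k^{4/3})$, and a point $x^{(0)}$ different from its unique minimizer $x^*$, such that every sequence (4.1) satisfies

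$$f(x^{(k)})-f^*\ge c'\,\frac{\|x^{(0)}-x^*\|^2}{k^{4/3}}.$$

*Proof.* Apply Theorem 4.1 with $\kappa=\max\{\kappa_0,(k/c)^{4/3}\}$, and use $f(x^{(0)})-f^*\ge\|x^{(0)}-x^*\|^2/(2\kappa)$. □

These bounds cover every alternation of the Barzilai–Borwein rules combined with a monotone line–search, including the one in [6, Section 5.1]. They do not cover variable scaling matrices or nonmonotone line–searches.

**Remark 2** Adaptivity is necessary in Theorem 3.1. Consider a prescribed schedule and take $f=\psi$ with $\sigma=0$, so that $L=1$. If some $\alpha_k>2$, the initial point $-1-\tau_k$ gives $x^{(k)}=-1$, and the next step increases $f$. If all steplengths are at most 2, the initial point $-1-4k$ gives $f(x^{(k)})\ge2k\ge2|x^{(0)}|^2/(25k)$.

## 5. Application to the nonnegative matrix factorization

The alternating methods considered in [6] repeatedly solve the problem

$$\min_{W\ge0}\ f(W)=\tfrac12\|WH-V\|_F^2\tag{5.1}$$

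and its counterpart in $H$. The inner iterations are stopped according to the norm of $\nabla^Pf(W)=P_\Omega(W-\nabla f(W))-W$, where $\Omega$ is the nonnegative orthant. Since the projection is nonexpansive, $\|\nabla^Pf(W)\|_F\le G(W)$.

Let $s_{\max}>0$ and $s_{\min}$ be the largest and smallest singular values of $H$. Then $L=s_{\max}^2$. If $H$ has full row rank, $f$ is strongly convex with modulus $s_{\min}^2$. Inequality (3.14) and Theorem 3.2 give the following bounds.

**COROLLARY 5.1** Apply Algorithm RGP to (5.1) with $\bar\alpha\ge s_{\max}^{-2}$, and let $R$ be the distance from $W^{(0)}$ to the solution set.

(i) For any rank of $H$, an iterate with $\|\nabla^Pf(W)\|_F\le\eta$ is found within $\max\{1,C(s_{\max}^2R/\eta)^q\}$ iterations.

(ii) If $H$ has full row rank, the error in the objective function is reduced by a factor $\varepsilon\in(0,1/2]$ within $C(s_{\max}/s_{\min})^{2q}\log(1/\varepsilon)$ iterations.

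In (ii) the exponent $2q<1.787$ replaces the exponent 2 of the classical estimate for Armijo gradient projection. The corollary concerns each convex subproblem and makes no statement about the number of outer iterations.

## 6. Conclusions and perspectives

For convex functions with Lipschitz gradient, enforcing the Armijo condition at every iteration does not prevent acceleration by steplength selection, but it does limit it. Uniformly in the dimension, the best exponent $\gamma$ in a bound $O(k^{-\gamma})$ for unscaled monotone gradient projection lies between $1/q=1.1195\ldots$ and $4/3$. In the strongly convex case, the best exponent of $\kappa$ lies between $3/4$ and $q=0.8932\ldots$

We have not determined these exponents exactly. In particular, our lower bound does not decide whether a monotone rule can match the exponent $1.271\ldots$ of the nonmonotone schedules in [2, 5]. It also remains open whether the Barzilai–Borwein alternation of [6] has a worst case bound of better order than $1/k$.
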